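# A Vertex Covering Proof of the Lower Bound for 1-Layer ReLU Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bailey and Telgarsky showed that a ReLU network with one hidden layer of $n$ nodes has uniform error $\Omega(1/n^2)$ against any function which is strongly convex on a convex set of positive measure. Their proof rests on a bound for the number of affine pieces. We give a short proof that needs no such bound. Our estimate is stronger than theirs for every $n$ when the set is a ball, and for all large $n$ on any fixed set. An independent argument, also without piece counting, comes within a factor of 4 of their estimate in all remaining cases.**

## I. INTRODUCTION

A piecewise affine function can follow a curved target only by bending often. Bailey and Telgarsky [1, Theorem III.1] made this quantitative for shallow ReLU networks: if $f$ is $c$-strongly convex on a convex set $S\subseteq\mathbb{R}^d$ of positive measure, then a network with $n$ hidden nodes has uniform error $\varepsilon=\Omega(1/n^2)$. If $R$ is the radius of a ball with the same volume as $S$, their proof gives

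$$\varepsilon\ \ge\ \frac{cR^2}{4e^2}\left(\frac{d}{n+d}\right)^2=\frac c4\left(\frac{R}{e+en/d}\right)^2. \tag{1}$$

(Their last display has $4e$ in place of $4e^2$, but (1) is what results from squaring the line before it.)

Two methods are known for such bounds. The first restricts the network to a segment, as in Liang and Srikant [2], Yarotsky [3], and Safran and Shamir [4]. It obtains the exponent 2 in a few lines, and we do not claim to shorten it for that purpose alone. However, it yields only $c\,\mathrm{diam}(S)^2/(16(n+1)^2)$, which on a ball and for large $n$ falls short of (1) by a factor of order $d^2$. The second method, used in [1], captures this factor. It bounds the number of affine pieces [5, Lemma 2.1], selects a piece of large volume, and traps that piece in a small ball. Counts of pieces play the same role in [6] and [7].

In this paper, we prove the theorem of [1], with the factor $d^2$ and a larger leading constant, without counting or selecting pieces. The only combinatorial fact in the proof is that $n$ nodes have $\binom nd$ subsets of size $d$.

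## II. SETTING

The target $f$ is defined on the unit ball of $\mathbb{R}^d$. A network with $n$ nodes is a function

$$\tilde f(x)=a_0+\sum_{i=1}^n a_i\,\mathrm{ReLU}(\ell_i(x)),\qquad \ell_i(x)=\langle v_i,x\rangle+b_i,$$

with arbitrary $v_i\in\mathbb{R}^d$ and $a_i,b_i\in\mathbb{R}$. This includes the networks of [1]. We write $g=f-\tilde f$ and $\varepsilon=\sup_{|x|\le1}|g(x)|$, which we may assume is finite.

For $c>0$, the function $f$ is *$c$-strongly convex* on a convex set $S$ if $f(z)-\frac c2|z|^2$ is convex there. We write $B(x,r)$ for a closed ball, $m$ for Lebesgue measure, $V_d=m(B(0,1))$, and $R=(m(S)/V_d)^{1/d}$.

Given $x$, let $\sigma_i=1$ if $\ell_i(x)\ge0$ and $\sigma_i=-1$ otherwise, and put

$$C(x)=\{z\in\mathbb{R}^d:\ \sigma_i\ell_i(z)\ge0\text{ for all }i\}.$$

This closed convex set contains $x$, and $\tilde f$ is affine on it.

A point $z$ is a *vertex* if the vectors $v_i$ with $\ell_i(z)=0$ span $\mathbb{R}^d$. A vertex is the only common zero of some $d$ of the $\ell_i$, so there are at most $\binom nd$ vertices.

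We use one textbook fact: every point of a compact convex subset of $\mathbb{R}^d$ is a convex combination of extreme points of that set [8, Corollary 18.5.1].

## III. VERTEX COVERING LOWER BOUND

In one dimension, the break points of a good approximation must be closely spaced [2]. We show that the same is true of vertices in $d$ dimensions. The idea of bounding volume by attaching a ball to each vertex comes from the theory of polytopes, notably Elekes [9]. See [10] for lower bounds on the number of vertices needed to approximate balls and paraboloids.

**Theorem III.1.** *Let $f$ be $c$-strongly convex on a convex subset $S$ of its domain, and let $S$ contain a ball $B(o,\rho)$ with $\rho>0$. Then every network with $n$ nodes satisfies*

$$\varepsilon\ \ge\ \frac c4\left(\frac{R}{R/\rho+\binom nd^{1/d}}\right)^2=\Omega(1/n^2). \tag{2}$$

*Proof.* Fix $r>\sqrt{4\varepsilon/c}$. We claim that every ball $B(x,r)\subseteq S$ contains a vertex. The function

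$$h(z)=g(z)-\tfrac c2|z-x|^2$$

is convex on $Q=C(x)\cap B(x,r)$, so some extreme point $z$ of $Q$ has $h(z)\ge h(x)$. This says that

$$\tfrac c2|z-x|^2\le g(z)-g(x)\le2\varepsilon,$$

so $|z-x|<r$. If $z$ were not a vertex, some $u\ne0$ would be orthogonal to every $v_i$ with $\ell_i(z)=0$. Taking $u$ short enough gives $z\pm u\in Q$, which is impossible for an extreme point. This proves the claim.

Suppose $t=r/\rho<1$. By convexity $(1-t)S+tB(o,\rho)\subseteq S$, so the claim applies to every $x$ in $(1-t)S+to$. This set is therefore covered by at most $\binom nd$ balls of radius $r$. Comparing volumes gives $(1-r/\rho)R\le\binom nd^{1/d}r$, that is,

$$R\le r\left(R/\rho+\tbinom nd^{1/d}\right).$$

The last inequality is trivial when $r\ge\rho$. Letting $r$ decrease to $\sqrt{4\varepsilon/c}$ gives (2). □

Every convex set of positive measure contains a ball, so this completes the proof of [1, Theorem III.1]. If $S$ has lower dimension but is not a single point, the same proof applies inside its affine hull.

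To compare constants, note that $\binom nd^{1/d}\le n/(d!)^{1/d}$ and $(d!)^{1/d}>d/e$. Hence (2) implies (1) whenever

$$\frac R\rho-e\ \le\ n\left(\frac ed-\frac1{(d!)^{1/d}}\right), \tag{3}$$

and the coefficient of $n$ here is positive. Condition (3) holds for every $n$ if $R\le e\rho$, and for all large $n$ on any fixed $S$. In the regime of [1], where $d$ and $S$ are fixed, the leading constant improves from $\frac c4R^2(d/e)^2$ to $\frac c4R^2(d!)^{2/d}$.

When $S$ is itself a ball, $R=\rho$, and for every $n$ we obtain

$$\varepsilon\ \ge\ \frac{c\rho^2}{4}\left(\frac d{d+en}\right)^2. \tag{4}$$

This case suffices for both examples in [1].

**Corollary III.2.** *For $f(x)=e^{-|x|^2}$ on the unit ball, every network with $n$ nodes has $\varepsilon\ge\frac{e^{-1/4}}{16}\left(\frac d{d+en}\right)^2$.*

*Proof.* The Hessian of $-f$ is $e^{-|x|^2}(2I-4xx^{T})$, whose eigenvalues are at least $e^{-1/4}$ on $B(0,\frac12)$. Apply (4) to $-f$ and $-\tilde f$. □

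**Corollary III.3.** *For $f(x)=|x|$ on the unit ball with $d\ge2$, every network with $n$ nodes has $\varepsilon\ge\frac3{64}\left(\frac{d-1}{d-1+en}\right)^2$.*

*Proof.* As in [1], consider the points $x=(\frac12,y)$, where $|y|\le\sqrt3/2$. The network becomes an $n$-node network in $y$, and the target becomes $(\frac14+|y|^2)^{1/2}$. The least eigenvalue of its Hessian is $\frac14(\frac14+|y|^2)^{-3/2}\ge\frac14$. Apply (4) in dimension $d-1$. □

## IV. LOWER BOUND FOR THIN SETS

If $S$ is thin and $n$ is small, (3) can fail. The following independent argument removes all dependence on the shape of $S$, at the cost of doubling the covering radius. It is not needed for the theorem of [1]. It adapts the standard proof that a minimal face of a polyhedron is an affine subspace [11, Chapter 8].

**Theorem IV.1.** *Let $f$ be $c$-strongly convex on a convex subset $S$ of its domain. Then every network with $n$ nodes satisfies*

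$$\varepsilon\ \ge\ \frac{cR^2}{16e^2}\left(\frac d{n+d}\right)^2.$$

*Proof.* For $I\subseteq\{1,\dots,n\}$, let $F_I=\{y\in S:\ell_i(y)=0\text{ for all }i\in I\}$. A consistent linear system in $d$ unknowns is equivalent to at most $d$ of its equations. So the number of distinct nonempty sets $F_I$ is at most

$$\sum_{k\le d}\binom nk\le\binom{n+d}d\le\left(\frac{e(n+d)}d\right)^d.$$

Mark one point in each of them.

Given $x\in S$, choose $y\in C(x)\cap S$ for which $I=\{i:\ell_i(y)=0\}$ is largest, and let $p$ be the marked point of $F_I$. Then $p\in C(x)$. Otherwise the last point in $C(x)$ on the segment from $y$ to $p$ would lie in $F_I$ and also be a zero of some $\ell_j$ with $j\notin I$, contrary to the choice of $y$.

Thus $g$ is $c$-strongly convex on the segment from $x$ to $p$, and

$$\frac c8|x-p|^2\le\frac{g(x)+g(p)}2-g\left(\frac{x+p}2\right)\le2\varepsilon.$$

The balls of radius $\sqrt{16\varepsilon/c}$ around the marked points therefore cover $S$. Comparing volumes gives $R\le\frac{e(n+d)}d\sqrt{16\varepsilon/c}$. □

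## V. UPPER BOUND

Standard interpolation shows that the factor $d^2$ has the right order in general. Take $f(x)=\frac c2|x|^2$ and the cube $S=[-d^{-1/2},d^{-1/2}]^d$. In each coordinate, interpolate $\frac c2x_j^2$ linearly on $k$ intervals of length $w=2/(k\sqrt d)$. This takes $k$ nodes and a constant, and the interpolant exceeds the target by between $0$ and $cw^2/8$. Lowering each interpolant by $cw^2/16$ and summing gives a network with $n=dk$ nodes and

$$\sup_{x\in S}|g(x)|\le\frac{d\,cw^2}{16}=\frac{cd^2}{4n^2}.$$

The usual estimate $V_d\le(2\pi e/d)^{d/2}$ gives $R^2\ge2/(\pi e)$ for this cube. Our lower bounds use only the error on $S$. For that error, Theorem IV.1 is therefore tight in this example up to a factor independent of $d$ and $k$.

## VI. CONCLUSIONS AND FUTURE WORK

We have derived the lower bound of [1] from one observation: every ball in $S$ of radius greater than $\sqrt{4\varepsilon/c}$ contains one of at most $\binom nd$ vertices. This gives a larger leading constant on every convex set of positive measure, and a stronger bound for every $n$ on balls. For the finitely many $n$ at which (3) fails on a given thin set, we recover the explicit inequality (1) only up to a factor of 4. It would be interesting to remove this factor by a covering argument, and to find the best leading constant.

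## REFERENCES

[1] B. Bailey & M. Telgarsky, *General Bounds for 1-Layer ReLU approximation.*

[2] S. Liang & R. Srikant, *Why Deep Neural Networks for Function Approximation?* ICLR (2017), arXiv:1610.04161.

[3] D. Yarotsky, *Error bounds for approximations with deep ReLU networks.* Neural Networks **94** (2017), 103-114.

[4] I. Safran & O. Shamir, *Depth-Width Tradeoffs in Approximating Natural Functions with Neural Networks.* ICML (2017), arXiv:1610.09887.

[5] B. Bailey & M. Telgarsky, *Size-Noise Tradeoffs in Generative Networks.* Advances in Neural Information Processing Systems (2018), 6490-6500.

[6] A. K. Massimino & M. A. Davenport, *As you like it: Localization via paired comparisons.* arXiv:1802.10489 (2018).

[7] Y. Lai, D. Sun & Y. Wang, *Approximation of Analytic Functions by ReLU Neural Networks with Adjustable Depth and Width.* arXiv:2607.10589 (2026).

[8] R. T. Rockafellar, *Convex Analysis.* Princeton University Press (1970).

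[9] G. Elekes, *A geometric inequality and the complexity of computing volume.* Discrete & Computational Geometry **1** (1986), 289-292.

[10] Y. Gorodzha, S. Hoehner & G. Kur, *Approximating the Euclidean Ball by Polytopes: Surprising Rates in High Dimensions.* arXiv:2610.34651 (2026).

[11] A. Schrijver, *Theory of Linear and Integer Programming.* Wiley (1986).
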